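\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{StreamDICE: Nearly Instance-Optimal Off-line Estimation of Finite
Stationary Distributions in One Pass and Near-Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distribution correction methods estimate the stationary distribution of a
Markov chain from logged transitions without storing a model of the chain. We
determine, up to logarithmic factors, how many samples this requires. Consider
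any irreducible chain on $n$ states and $N$ independent transitions whose
sources follow an unknown positive distribution. Our algorithm, StreamDICE,
reads the data once and uses $O(n\log^2(N/\delta))$ bits. With probability
$1-\delta$, it estimates every stationary probability to relative error $\eps$
from $\widetilde O(V/\eps^2+CH/\eps)$ transitions. Here $V$ is the largest
relative Cram\'er--Rao variance, $C$ is the largest stationary density ratio,
and $H$ is the largest expected hitting time. The bound is optimal on every
instance, up to logarithmic factors, in the two-point sense: for small $\eps$,
even with unlimited memory, that many samples are needed to be accurate on both
the instance and one alternative, which may contain an additional edge. We also
give chains on which StreamDICE needs $\widetilde O(n)$ transitions, while the
model-based estimator has constant error at sample sizes of order $n^{3/2}$.
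\end{abstract}

\section{Introduction}

The rank of a web page, the mean length of a queue and the long-run reward of a
policy are all averages under the stationary distribution of a Markov chain.
Often the chain cannot be run, and only a log of single transitions is
available. \citet{gendice} formulated this off-line problem and proposed
GenDICE, which learns the ratio between the stationary distribution and the
distribution of the logged states. Their case for this approach is one of
economy. On $n$ states the ratio has $n$ entries, while a transition model has
$n^2$. In their off-line PageRank experiments the direct method was also more
accurate than the model-based one on small samples, which they attributed to
its having fewer parameters.

This raises a basic question. \emph{Can a method that keeps only about $n$
numbers learn the stationary distribution from as few transitions as a method
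that keeps everything?} The analysis of GenDICE bounds a training objective and
does not address it. There is also a reason for doubt. A stochastic gradient or
temporal difference update moves information along one edge and then discards
the sample. Accordingly, the instance-dependent guarantees that we know for
such methods start only after \emph{every} state has been sampled a number of
times polynomial in the horizon or the mixing time \citep{khamaru,mou}. With
stored data, one can instead join transitions that arrived in any order.

We answer the question positively for finite irreducible chains and independent
transitions, with accuracy measured by the largest relative error. Our
contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We give a one-pass, polynomial-time algorithm with $\widetilde O(n)$ bits
of memory that reaches error $\eps$ from $\widetilde O(V/\eps^2+CH/\eps)$
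transitions. It is given no information about the chain or the sampling
distribution. Its error equals the efficient linear term up to
$\widetilde O(CH/N)$ (Theorem~\ref{thm:upper}).
\item We prove a two-point lower bound that matches this sample size on each
instance, up to logarithmic factors, for estimators with unlimited memory. The
transition graph is treated as unknown (Theorem~\ref{thm:lower}).
\item We give instances on which the model-based estimator still fails with
$\sqrt n/\mathrm{polylog}(n)$ times as many samples as our algorithm needs
(Proposition~\ref{prop:plugin}).
\end{itemize}
The main idea is to compress the stream into the endpoints of $\widetilde O(n)$
long walks. If each state is left at a suitable speed, these endpoints suffice
to invert the balance equation of the chain approximately. The speeds depend on
the unknown stationary distribution, and we learn them with Wilson's algorithm.

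\section{Background}\label{sec:background}

Let $P$ be a transition matrix on a set $\X$ of $n\ge2$ states.

\begin{assumption}\label{asmp}
$P$ is irreducible. The data $(x_i,y_i)_{i\le N}$ are independent draws from
$p(x)P(x,y)$, where $p(x)>0$ for all $x$. Both $P$ and $p$ are unknown.
\end{assumption}

We call $(P,p)$ an \emph{instance}. Let $\mu$ be the stationary distribution
and $\tau=\mu/p$ the correction ratio. An estimate $\hat\mu$ is
\emph{$\eps$-accurate} if $|\hat\mu(a)/\mu(a)-1|\le\eps$ for all $a$. It then
gives every stationary value $\mu(f)=\sum_a\mu(a)f(a)$ with $f\ge0$ to relative
error $\eps$. We assume neither reversibility nor aperiodicity.

\paragraph{Off-line PageRank.}
Here $\X$ is a set of pages and $P$ is the random surfer's kernel, including
any teleportation. An $\eps$-accurate estimate gives the rank of every page,
however small, to relative error $\eps$.

\paragraph{Behavior-agnostic off-policy evaluation.}
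Here $x$ is a state-action pair, and $y$ is the logged next state together with
an action drawn from the target policy. For a discount $\gamma<1$, one replaces
$y$ by an initial pair with probability $1-\gamma$. The policy value is
$\mu(f)$ with $f$ the mean reward. Our results apply for any $\gamma\in(0,1]$
for which the resulting chain satisfies Assumption~\ref{asmp}.

\paragraph{The difficulty of an instance.}
Let $h_a(x)$ be the expected time to reach $a$ from $x$, with $h_a(a)=0$.
Define
\[
C=\max_x\tau(x),\qquad H=\max_{a,x}h_a(x),\qquad \kappa=CH,
\]
\[
\psi_a(x,y)=-\tau(x)\big(h_a(y)-Ph_a(x)\big),\qquad
V=\max_a\E\,\psi_a(x,y)^2 .
\]
Signed measures are row vectors, $\e_x$ is the unit mass at $x$, and $w(\X)$ is
the total mass of $w$. First-step analysis and Kac's return-time formula give
$(I-P)h_a=1-\one_a/\mu(a)$. Hence every signed measure $w$ satisfies
\begin{equation}\label{eq:key}
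\frac{w(a)}{\mu(a)}-w(\X)=-\ip{w(I-P)}{h_a}.
\end{equation}
In particular, if $\mu'$ is stationary for another kernel $P'$, then
\begin{equation}\label{eq:perturb}
\frac{\mu'(a)}{\mu(a)}-1=-\ip{\mu'(P'-P)}{h_a};
\end{equation}
compare \citet{chomeyer}. Taking $P'$ to be the empirical transition matrix
shows that $\psi_a$ is the influence function of the maximum likelihood
estimate of $\log\mu(a)$. Thus $V$ is the largest relative Cram\'er--Rao
variance.

Kac's formula also gives $1/\mu(a)\le1+H$. By stationarity,
$\sum_{x,y}\mu(x)P(x,y)(h_a(y)-h_a(x))^2=2\mu(h_a\,(I-P)h_a)=2\mu(h_a)$.
Therefore
\begin{equation}\label{eq:basic}
n\le\frac1{\min\mu}\le2H,\quad \frac1{\min p}\le2\kappa,\quad
|\psi_a|\le\kappa,\quad
\E\psi_a^2\le\E\big[\tau(x)^2(h_a(y)-h_a(x))^2\big]\le2\kappa .
\end{equation}
We measure a signed measure $w$, and a residual $r$ of mass zero, by
\[
|w|_\mu=\max_a|w(a)|/\mu(a),\qquad \|r\|_*=\max_a|\ip r{h_a}| .
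\]
By \eqref{eq:key},
\begin{equation}\label{eq:norms}
\|w(I-P)\|_*\le2|w|_\mu,\qquad |w|_\mu\le|w(\X)|+\|w(I-P)\|_* .
\end{equation}
Moreover, $w(I-P)=r$ has a unique solution of mass zero, and this solution has
$|w|_\mu=\|r\|_*$.

\section{StreamDICE}\label{sec:alg}

The algorithm is given $\X$, $N$, a failure probability $\delta$, and an
integer $N_0\le N/2$. It uses $N_1=N-N_0$ consecutive transitions as a
\emph{main batch}. The others are divided into \emph{blocks} of length $M$, and
each step below reads a new block. The parameters are
\[
L=\lceil\log(N/\delta)\rceil,\quad J=\lceil\log_2N\rceil,\quad
M=\Big\lfloor\frac{N_0}{15L}\Big\rfloor,\quad
T=\Big\lfloor\frac M{30L}\Big\rfloor,\quad
k=6\lceil c_1L\rceil,\quad \Lambda=\frac M{c_2L^2}.
\]
We fix a small universal constant $\eta\le1/12$, and then large universal
constants $c_1,c_2,c_0$, in that order. The letter $c$ and the notation
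$O(\cdot)$ in error bounds refer to universal constants that do not depend on
these four choices.

All lemmas assume Assumption~\ref{asmp} and $N_0\ge c_0\kappa L^3$. Then
$\Lambda\ge8\kappa/\eta$, and
\[
\rho=\sqrt{\kappa L/M}
\]
is as small a constant as we wish, or smaller. The abbreviation w.h.p.\ (with
high probability) is quantified in Appendix~\ref{app:sub}. The first block is
used to compute the empirical source distribution $\hat p$. By \eqref{eq:basic}
and Bernstein's inequality, w.h.p.\ $|\hat p/p-1|\le c\rho\le1/2$ everywhere.
We condition on this event.

\subsection{Correcting an approximate ratio}

Suppose that $\hat\tau$ approximates $\tau$. On the main batch we can
accumulate the two vectors
\begin{equation}\label{eq:main}
w^\circ=\frac1{N_1}\sum_i\hat\tau(x_i)\,\e_{x_i},\qquad
r^\circ=\frac1{N_1}\sum_i\hat\tau(x_i)\,(\e_{y_i}-\e_{x_i}).
\end{equation}
The first is the reweighted data distribution, and the second is its observed
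violation of stationarity. If $w'(I-P)=r^\circ$, then \eqref{eq:key} shows that
the relative error of $w^\circ+w'$ at $a$, after normalization, is essentially
the sample mean of $\psi_a$. So it suffices to solve the balance equation
approximately. There are two obstacles.
\begin{itemize}[leftmargin=*]
\item[\textbf{i)}] \textbf{Range.} We can store only $\widetilde O(n)$
transitions, which may be far fewer than $\kappa$. Updates that store nothing
carry information over short distances only.
\item[\textbf{ii)}] \textbf{Bias.} The inverse of a sampled matrix is biased,
and small local biases add up over long distances (Section~\ref{sec:examples}).
\end{itemize}

\subsection{Compressing the stream into segments}

Fix rates $\nu:\X\to(0,\infty)$ and a killing parameter $\lambda\in[0,1]$. At
each tick, a \emph{walker} at $x$ jumps to a draw from $P(x,\cdot)$ with
probability $\nu(x)/T$, is killed with probability $\lambda\nu(x)/T$, stops
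with probability $1/T$, and otherwise waits. A \emph{segment} records only its
starting point and its stopping point, which is $\dagger$ if it was killed.
Write $D_\nu$ for the diagonal matrix with entries $\nu$. By first-step
analysis, the stopping point has the substochastic kernel
\begin{equation}\label{eq:S}
S_{\nu,\lambda}=\big(I+D_\nu(\lambda I+I-P)\big)^{-1}.
\end{equation}

To simulate walkers from a block, give each state a first-in first-out buffer
of capacity $40L$. On reading $(x,y)$, append $y$ to the buffer of $x$ unless
it is full. After $\lfloor M/2\rfloor$ transitions, start $k$ walkers at each
state, and perform one tick per further transition. A walker that jumps from
$x$ removes the oldest entry from the buffer of $x$ and moves there.

\begin{lemma}[Segments]\label{lem:seg}
If $\nu\le16\Lambda\mu/C$, then w.h.p.\ the output coincides with a collection
of independent segments with kernel $S_{\nu,\lambda}$, $k$ from each state.
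\end{lemma}

\subsection{Learning the rates}

We want $\nu\approx K\mu$ for some $K\ge H$. The segment chain then has a
nearly uniform stationary distribution, and a few samples per row suffice to
invert it. We reach such rates through the quantities
\[
g_\lambda(x)=(\lambda I+I-P)^{-1}(x,x).
\]
They lie in $[1/2,1]$ at $\lambda=1$, change by at most a factor of two when
$\lambda$ is halved, and are close to $\mu/\lambda$ when $\lambda\ll1/H$.

Wilson's algorithm \citep{wilson} estimates all of them at once. It starts from
the tree $\{\dagger\}$ and takes the states in some order. From each state it
runs a walk until the walk meets the tree, and adds the loop-erased path to the
tree. We run it on the segment chain, using a new segment for every step.

Start with $\nu_0\equiv1$. Given $\nu_j$, generate segments with parameters
$(\nu_j,2^{-j-1})$ and run Wilson's algorithm $k/6$ times. Let $A_j(x)$ be the
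average number of segments from $x$ used per run, and set
\[
\nu_{j+1}(x)=\nu_j(x)\,(A_j(x)-1).
\]
Stop at the first $j\ge1$ with $\max_x\nu_j(x)/\hat p(x)\ge\Lambda$. Put
$\nu=\nu_j$, $K=2^j$ and $\tilde\mu=\nu/\nu(\X)$.

\begin{lemma}[Rates]\label{lem:rates}
W.h.p.\ the procedure stops within $J$ blocks, and
\[
K\ge H,\qquad CK\le8\Lambda,\qquad |\nu/(K\mu)-1|\le3\eta,\qquad
|\tilde\mu/\mu-1|\le12\eta .
\]
\end{lemma}
We condition on these conclusions from now on.

\subsection{Solving the balance equation}

Let $r$ have mass zero. We first move most of it along single transitions, and
then remove what is left using segments.

\paragraph{Smoothing.}
Let $\theta(x)=\nu(x)/(M\hat p(x))$ and $z_0=0$. On a block
$(x_t,y_t)_{t\le M}$, run
\[
z_t=z_{t-1}+\frac rM+\theta(x_t)z_{t-1}(x_t)\,(\e_{y_t}-\e_{x_t}).
\]
Return the total amount moved, $w_1=\sum_t\theta(x_t)z_{t-1}(x_t)\e_{x_t}$, and
the leftover $m=z_M$, which has mass zero.

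\begin{lemma}[Smoothing]\label{lem:smooth}
For each fixed $r$ of mass zero, w.h.p.
\[
K\|m\|_\infty\le9\|r\|_*,\qquad |w_1|_\mu\le72\|r\|_*,\qquad
\|r-w_1(I-P)-m\|_*\le c\rho\|r\|_* .
\]
\end{lemma}

\paragraph{Long-range correction.}
Generate segments with parameters $(\nu,0)$. At each state keep an independent
Poisson number of them, with mean $k_0=k/2$. Give each retained segment
$(x_i,y_i)$ an independent complex weight $\omega_i=2e^{\mathrm i\phi_i}$,
where $\phi_i$ has density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. Then
\begin{equation}\label{eq:omega}
|\omega|=2,\qquad\E\omega=1,\qquad\E\omega^j=0\quad(j\ge2).
\end{equation}
The last property makes every term in the perturbation series of the inverse
have mean zero, which removes the second obstacle. Solve the sparse system
\begin{equation}\label{eq:system}
\frac1{k_0}\sum_i\omega_i\,\hat q(x_i)\,(\e_{x_i}-\e_{y_i})=m,\qquad
\hat q(\X)=0,
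\end{equation}
and return $w_2=(\operatorname{Re}\hat q-m)D_\nu$.

\begin{lemma}[Long-range correction]\label{lem:coarse}
Fix $m$ of mass zero and let $Z=K\|m\|_\infty+\|m\|_*$. W.h.p.\
\eqref{eq:system} has a unique solution, $|w_2|_\mu\le42Z$, and
$\|m-w_2(I-P)\|_*\le40\eta Z$.
\end{lemma}

The two steps together define
\[
\textsc{Solve}(r)=w_1+w_2-(w_1+w_2)(\X)\,\tilde\mu .
\]

\subsection{The complete algorithm}

The routine $\textsc{Refine}(r,w)$ repeats the following update $J$ times and
returns the final $w$:
\begin{equation}\label{eq:refine}
\hat r=\frac1M\sum_{t\le M}\frac{w(x_t)}{\hat p(x_t)}(\e_{x_t}-\e_{y_t}),
\qquad w\leftarrow w+\textsc{Solve}(r-\hat r).
\end{equation}
Each update reads three new blocks. StreamDICE consists of four steps.
\begin{enumerate}[leftmargin=*]
\item Compute $\hat p$, and then $\nu$ and $\tilde\mu$. Skip any of the $J$
blocks reserved for the rates that remain unused.
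\item Set $\hat\tau=\textsc{Refine}(0,\tilde\mu)/\hat p$.
\item Read the main batch and compute $w^\circ$ and $r^\circ$ from
\eqref{eq:main}.
\item Set $w=w^\circ+\textsc{Refine}(r^\circ,0)$ and return $\hat\mu=w/w(\X)$.
\end{enumerate}
This uses $7J+1\le15L$ blocks. If a step cannot be carried out within its
allotted resources, the algorithm returns the uniform distribution.

\section{Theoretical Analysis}\label{sec:theory}

Our main result says that the error of StreamDICE is the efficient linear term,
up to a remainder of order $\kappa/N_0$ times logarithmic factors.

\begin{theorem}\label{thm:upper}
There are universal constants $c_0,c$ with the following property. Suppose that
Assumption~\ref{asmp} holds, $\delta\in(0,1/2)$, and
$c_0\kappa L^3\le N_0\le N/2$, where $L=\lceil\log(N/\delta)\rceil$. StreamDICE
reads the data once, uses $O(nL^2)$ bits of memory, and runs in time polynomial
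in $N$. With probability at least $1-\delta$,
\begin{align}
\max_a\Big|\frac{\hat\mu(a)}{\mu(a)}-1
-\frac1{N_1}\sum_{i\in\text{\rm main batch}}\psi_a(x_i,y_i)\Big|
&\le\frac{c\kappa L^2}{N_0},\label{eq:expansion}\\
\max_a\Big|\frac{\hat\mu(a)}{\mu(a)}-1\Big|
&\le c\sqrt{\frac{VL}N}+\frac{c\kappa L^2}{N_0}.\label{eq:rate}
\end{align}
\end{theorem}

The proof is in Appendices~\ref{app:sub} and~\ref{app:upper}. With
$N_0=\lfloor N/2\rfloor$, the output is $\eps$-accurate once $N$ exceeds a
universal multiple of
\[
\frac{VL}{\eps^2}+\frac{\kappa L^2}\eps+\kappa L^3 .
\]
The next theorem, proved in Appendix~\ref{app:lower}, shows that only the
logarithmic factors can be improved.

\begin{theorem}\label{thm:lower}
Let $(P,p)$ satisfy Assumption~\ref{asmp}, and let $0<\eps\le1/36$ and
$0<\delta<1/4$. There is an irreducible $P'$ with the following property. Any
estimator that is $\eps$-accurate with probability at least $1-\delta$ on both
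$(P,p)$ and $(P',p)$ must use
\[
N\ge\frac1{342}\Big(\frac V{\eps^2}+\frac\kappa\eps\Big)\log\frac1{4\delta}.
\]
The estimator may have unlimited memory and may know $p$, $P$ and $P'$.
\end{theorem}

The requirement $N_0\ge c_0\kappa L^3$ therefore hides no additional burn-in
beyond logarithmic factors: order $\kappa$ samples are already necessary for
constant accuracy.

The expansion also covers individual values. Put
$\psi_f=\sum_a\mu(a)(f(a)-\mu(f))\psi_a$. Multiplying the expression inside
\eqref{eq:expansion} by $\mu(a)(f(a)-\mu(f))$ and summing over $a$ gives the
following.

\begin{corollary}\label{cor}
On the event of Theorem~\ref{thm:upper}, simultaneously for all
$f:\X\to\mathbb R$,
\[
\Big|\hat\mu(f)-\mu(f)-\frac1{N_1}\sum_{i\in\text{\rm main batch}}
\psi_f(x_i,y_i)\Big|\le\frac{c\kappa L^2}{N_0}\,\mu\big(|f-\mu(f)|\big).
\]
\end{corollary}
For a fixed instance, take $N_0=\lfloor N^{3/4}\rfloor$ and $\delta=1/N$. Then
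$\sqrt N(\hat\mu(f)-\mu(f))$ is asymptotically normal with the Cram\'er--Rao
variance $\E\psi_f^2$. So the memory restriction does not cost even a constant
factor in the limit.

\paragraph{Remark (Scope of optimality).}
Theorem~\ref{thm:lower} uses a two-point benchmark in the spirit of
\citet{donoholiu}. The alternative $P'$ may contain one edge that $P$ lacks,
which is appropriate when the graph is unknown. If the graph is known and
sparse, a method that stores the model can need far fewer than $\kappa$
samples; see \citet{chengweare} for this effect in rare-event prediction. Fewer
samples may also suffice for a single value at a given additive error. We claim
no finite-sample optimality for those two problems.

\section{Related Work}

\paragraph{Stationary distribution correction.}
Ratio estimation for off-policy evaluation was developed by \citet{liu},
\citet{dualdice} and \citet{gendice}. \citet{wen} gave a variational power
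method for the same off-line problem, and \citet{fore} study fitted ratio
evaluation without Bellman completeness. These methods allow function
approximation, which we do not consider. They do not give instance-wise optimal
sample sizes under a memory constraint.

\paragraph{Model-free estimation.}
\citet{frostig} showed that a single pass can compete with empirical risk
minimization after a burn-in governed by a condition number. Instance-dependent
guarantees for policy evaluation are due to \citet{khamaru} and \citet{mou},
with a burn-in polynomial in the horizon or mixing time. Our outer loop uses
the same recentering idea; the difference is the inner solver. For control with
a generative model, recent model-free algorithms approach or attain worst-case
optimal rates \citep{zurekchen,modelfree}. Those results concern additive error
and a different task, and are not comparable with ours.

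\paragraph{PageRank and random walks in streams.}
Joining short walks into long ones is due to \citet{dassarma}, who use many
passes. In one adversarially ordered pass, simulating $t$ steps on a directed
graph can require memory of order $nt$ \citep{jin}. \citet{kallaugher} simulate
short walks on undirected graphs in random-order streams. Replaying logged data
from queues appears in \citet{mandel}. Gradually deforming the chain and
reusing the previous solution is a device of \citet{cohen} and \citet{lacki},
who have access to the whole graph. We follow the diagonal of the resolvent
instead, because it can be estimated within the sample budget at every stage.

\paragraph{Linear solvers and bias removal.}
The division into smoothing and long-range correction follows the two-level
principle of multigrid \citep{brandt}. Removing bias by adding imaginary noise
goes back at least to \citet{stefanski} in the Gaussian case. General
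higher-order corrections, such as those of \citet{chang}, expand around a pilot
that is accurate in norm. Lemma~\ref{lem:coarse} needs no such pilot for the
matrix, because it controls a high power of the perturbation.

\section{Examples}\label{sec:examples}

We illustrate the results on two families of graphs. The comparisons are
analytical; we report no numerical experiments.

\paragraph{A ring of clusters.}
Arrange $\ell=n^{2/3}$ clusters of $n^{1/3}$ states in a ring, with $\ell$ odd.
The walk moves to a uniform state in a uniformly chosen adjacent cluster, and
$p=\mu$ is uniform. Reaching a given cluster takes at most $\ell^2$ steps on
average, and each return to it takes $\ell$. Hence
$\kappa=O(\ell^2+n)=O(n^{4/3})$. StreamDICE reaches constant accuracy with
$N=\widetilde O(n^{4/3})$ samples and $\widetilde O(n)$ memory. The model has
$2n^{4/3}$ nonzero entries, and one mixing time's worth of samples per state
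would amount to order $n^{7/3}$ samples.

The expected number of $d$-step paths whose transitions appear in the stream in
the right order is $\binom Ndn^{1-d}\le n(eN/(nd))^d$. The longest such path
therefore has length $\widetilde O(n^{1/3})$ with probability tending to one.
This is far below the diameter of the graph, so updates along single edges
cannot carry information across it in one pass.

\paragraph{Comparison with the model-based estimator.}
The model-based estimate is the stationary distribution of the empirical
transition matrix $\hat P$. By Theorem~1 of \citet{gendice}, applied to the
empirical distribution, exact minimization of the tabular GenDICE objective
gives the same estimate.

\begin{proposition}\label{prop:plugin}
There is a universal $c$ and, for infinitely many $n$, an instance with
$\kappa\le20n$ for which the following holds. If
$c\,n\log n\le N\le n^{3/2}/c$, then with probability at least $0.9$ the matrix
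$\hat P$ is irreducible and its stationary distribution has relative error at
least $1/2$ at some state.
\end{proposition}
The proof is in Appendix~\ref{app:plugin}. On these instances, StreamDICE
reaches any fixed accuracy and confidence with $O(n\log^3n)$ samples.

\section{Conclusion}

For finite irreducible chains observed through independent transitions, storing
a model is unnecessary. One pass and near-linear memory attain the two-point
sample complexity of every instance for entrywise relative error, up to
logarithmic factors. On some instances the resulting estimator is also
polynomially more sample-efficient than the model-based one. Extensions to
function approximation and to dependent data, and the corresponding question
for a known graph, are not treated here.

\appendix

\section{Properties of the Subroutines}\label{app:sub}

Each subroutine reads new data, so we condition on the past and treat its input
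as fixed. Every claim made w.h.p.\ excludes a union of events, each of
conditional probability at most $2e^{-10L}$. Since $n$, $k$, $M$ and the number
of blocks are at most $N$, a run involves fewer than $N^6$ such events. Their
total probability is at most $2N^6(\delta/N)^{10}\le\delta/2$.

We use the inequality of \citet{freedman} in the following form, which includes
Bernstein's inequality. A martingale started at zero, with increments bounded
by $b$ and total conditional variance at most $s^2$, has final absolute value
at most $c(s\sqrt L+bL)$, except with probability $2e^{-10L}$.

\subsection{Proof of Lemma~\ref{lem:seg}}

Whether a transition enters a buffer does not depend on its destination. We may
therefore draw the successive destinations accepted at $x$ from an infinite
stack of independent $P(x,\cdot)$ samples, independent of the sources. Let
\emph{ideal} walkers read these stacks directly, using the same coin flips as
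the real walkers. The ideal walkers are independent, and their segments have
kernel \eqref{eq:S}. The real walkers agree with them until one tries to read
an empty buffer. Each ideal walker survives the block with probability at most
$(1-1/T)^{M/2}\le e^{-15L}$. It remains to show that no buffer runs out.

Put $\alpha=16\Lambda/T\le c/(c_2L)$ and $b=20L$. For large $c_2$ we have
$5b\alpha\le1/2$ and $5e^2k\alpha\le1/2$. The hypothesis gives
$\nu(x)/T\le\alpha p(x)$, so the walker's probabilities are well defined.

The vector $u=16\Lambda\mu/(C\nu)$ satisfies $u\ge1$ and is invariant for the
stochastic matrix $I+D_\nu(P-I)/T$. This matrix dominates the kernel of a live
walker entrywise. By induction, the expected number of live walkers at $x$ is
at most $ku(x)$ at every tick. The expected number of jumps from $x$ per tick
is thus at most $ku(x)\nu(x)/T\le k\alpha p(x)$.

Fix $x$ and divide the ticks into windows of length
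$\lceil4b/p(x)\rceil\le5b/p(x)$. By a Chernoff bound, a window brings at least
$2b$ transitions with source $x$, except with probability $e^{-b/2}$. Let $Y_i$
be the number of jumps that ideal walker $i$ makes from $x$ in the window. Then
$\sum_i\E Y_i\le5bk\alpha$. After its first such jump, its remaining jumps from
$x$ in the window are dominated by a binomial variable of mean at most
$5b\alpha\le1/2$. Hence
\[
\E e^{Y_i}\le1+\Pr(Y_i\ge1)\,e^{1+(e-1)/2}\le\exp(e^2\,\E Y_i).
\]
Independence gives $\Pr(\sum_iY_i\ge b)\le\exp(5e^2bk\alpha-b)\le e^{-b/2}$.

By \eqref{eq:basic}, the first half of the block is longer than a window, so
w.h.p.\ it fills the buffer, whose capacity is $2b$. Suppose that a window
starts with at least $b$ entries, has at most $b$ requests, and brings at least
$2b$ arrivals. Then all its requests are served. It also ends with at least $b$
entries, because either the buffer was full at some time in the window or every
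arrival was accepted. Induction over the windows completes the proof; in a
final incomplete window only the bound on requests is needed. \qed

\subsection{Proof of Lemma~\ref{lem:rates}}

Let $G_\lambda=(\lambda I+I-P)^{-1}=\sum_{t\ge0}(1+\lambda)^{-t-1}P^t$. We
claim that
\begin{equation}\label{eq:g}
\tfrac12\le g_1\le1,\qquad g_\lambda\le g_{\lambda/2}\le2g_\lambda,\qquad
\mu/\lambda\le g_\lambda\le(1/\lambda+H)\mu .
\end{equation}
The first claim follows from the series. For the second, use
$G_{\lambda/2}=G_\lambda+\frac\lambda2G_{\lambda/2}G_\lambda$. The matrix
$\frac\lambda2G_{\lambda/2}$ is stochastic, and
$0\le G_\lambda(y,x)\le G_\lambda(x,x)$ by the strong Markov property. For the
third, take $w=G_\lambda(x,\cdot)$. It has mass $1/\lambda$ and satisfies
$w(I-P)=\e_x-\lambda w$. So \eqref{eq:key} gives
$g_\lambda(x)/\mu(x)-1/\lambda=\ip{\lambda w}{h_x}\in[0,H]$.

We use the cycle-popping theorem of \citet{wilson}. Suppose that the steps from
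each state are read from a stack of independent draws, and that $\dagger$ is
reachable from every state. Then, almost surely, the entries read by Wilson's
algorithm do not depend on the order in which the states are taken.

To count the entries read at $x$, take $x$ first. The first walk then runs from
$x$ to $\dagger$. Afterwards $x$ is in the tree, and no further entry is read
there. The count is therefore the number of visits to $x$ by a walk started at
$x$. This is a geometric variable whose mean, by \eqref{eq:S}, is
\begin{equation}\label{eq:visits}
(I-S_{\nu,\lambda})^{-1}(x,x)=(I+G_\lambda D_\nu^{-1})(x,x)
=1+g_\lambda(x)/\nu(x).
\end{equation}
Successive runs are independent, since unread entries remain independent draws.

Write $g^{(j)}=g_{2^{-j}}$. We show by induction that
$\nu_j/g^{(j)}\in[1/2,2]$, which holds for $j=0$. Whenever it holds,
\eqref{eq:g} gives
\begin{equation}\label{eq:stop}
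C2^j/4\le\max_x\nu_j(x)/\hat p(x)\le4C(2^j+H).
\end{equation}
If $j=0$, or if the procedure does not stop at $j$, then $C2^j<4\Lambda$. Hence
$\nu_j\le2(2^j+H)\mu\le10\Lambda\mu/C$, and Lemma~\ref{lem:seg} applies. By
\eqref{eq:g}, $g^{(j+1)}/\nu_j\in[1/2,4]$, so the mean in \eqref{eq:visits} is
at most $5$. For $c_1$ large in terms of $\eta$, a Chernoff bound for geometric
variables shows that w.h.p.\ every $A_j(x)$ is within $\eta/2$ of that mean. In
particular, $k$ segments per state suffice. It follows that
$|\nu_{j+1}/g^{(j+1)}-1|\le\eta$, which completes the induction.

By \eqref{eq:stop}, the procedure stops at some $j\le J$, and
$CK=2C2^{j-1}<8\Lambda$. Also $4C(K+H)\ge\Lambda\ge8CH/\eta$, so $H\le\eta K$.
Now \eqref{eq:g} gives $1-\eta\le\nu/(K\mu)\le(1+\eta)^2$, which implies the
last two claims. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

Put $R=\|r\|_*/K$, $\sigma=p\theta$ and $B=I+D_\sigma(P-I)$. By
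Lemma~\ref{lem:rates},
\[
u:=\frac{K\mu}{M\sigma}\in[1/4,4],\qquad
\theta(x)\le\frac{4K\tau(x)}M\le\bar\theta:=\frac{32}{c_2L^2}.
\]
Thus $B$ is stochastic, $B(x,x)\ge1/2$, and $uB=u$. The recursion can be
written as $z_t=z_{t-1}B+r/M+\zeta_t$, where $\zeta_t$ is a martingale
difference.

Let $w^*$ be the solution of $w^*(I-P)=r$ with mass zero, and let
$z^*=w^*/(M\sigma)$. Then $z^*(I-B)=r/M$ and $|z^*|\le Ru$. With
$f_j=B^j\one_a$, which takes values in $[0,1]$, we obtain
\begin{equation}\label{eq:duhamel}
z_t(a)=(z^*-z^*B^t)(a)+\sum_{s\le t}\ip{\zeta_s}{f_{t-s}} .
\end{equation}
The first term is at most $2Ru(a)\le8R$ in absolute value.

For any $f$, invariance of $u$ and $B(x,x)\ge1/2$ give
\[
\sum_xu(x)\big(f(x)^2-(Bf)(x)^2\big)
=\sum_xu(x)\operatorname{Var}_{B(x,\cdot)}f
\ge\frac18\sum_{x,y}B(x,y)(f(y)-f(x))^2 .
\]
The left side telescopes along $f_0,f_1,\dots$. Therefore
$\sum_j\sum_{x,y}B(x,y)(f_j(y)-f_j(x))^2\le8u(a)\le32$.

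In the sum in \eqref{eq:duhamel}, replace $\zeta_s$ by zero if some earlier
iterate has sup norm above $9R$. The increments of the modified sum are at most
$18R\bar\theta$. Its total conditional variance is at most
\[
81R^2\bar\theta\sum_j\sum_{x,y}\sigma(x)P(x,y)(f_j(y)-f_j(x))^2
\le cR^2\bar\theta .
\]
For large $c_2$, Freedman's inequality bounds all these sums by $R$ w.h.p., for
every $a$ and every $t\le M$. By induction on $t$, no replacement occurs and
$\|z_t\|_\infty\le9R$ throughout. This proves the first claim.

Consequently $|\theta(x)z_{t-1}(x)|\le36\|r\|_*\tau(x)/M$. W.h.p.\ each $x$
occurs at most $2Mp(x)$ times in the block, which gives the second claim.
Finally,
\[
m-r+w_1(I-P)=\sum_{t\le M}\theta(x_t)z_{t-1}(x_t)\big(\e_{y_t}-P(x_t,\cdot)\big).
\]
Paired with $h_a$, and stopped as above, this is a martingale whose $t$-th
increment is at most $36\|r\|_*|\psi_a(x_t,y_t)|/M$ in absolute value.
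Freedman's inequality and \eqref{eq:basic} give the third claim. \qed

\subsection{Proof of Lemma~\ref{lem:coarse}}

Since $\nu\le2K\mu\le16\Lambda\mu/C$, Lemma~\ref{lem:seg} applies. W.h.p.\ all
Poisson counts are at most $k$. We may thus work with ideal segments of kernel
$S=S_{\nu,0}$. This kernel is stochastic and irreducible, with invariant vector
$u=K\mu/\nu\in[1/2,2]$. Its stationary distribution $\pi=u/u(\X)$ is at most
$4/n$ everywhere.

\paragraph{The population system.}
Let $w^*$ be the solution of $w^*(I-P)=m$ with mass zero, and let
$q_0=m+w^*/\nu$. By \eqref{eq:S}, $q_0=(w^*/\nu)S^{-1}$, so $q_0(I-S)=m$. The
solution of $q(I-S)=m$ with mass zero is $q=q_0-q_0(\X)\pi$. It satisfies
\begin{equation}\label{eq:q}
(q-m)D_\nu(I-P)=m,\qquad
\|q\|_\infty\le5\big(\|m\|_\infty+2\|m\|_*/K\big)\le10Z/K .
\end{equation}

Let $v_a$ solve $(I-S)v_a=\one_a-\pi(a)$, so that $q(a)=\ip m{v_a}$. Put
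$\Gamma(a;x,y)=v_a(y)-v_a(x)$. We have
\begin{equation}\label{eq:Gamma}
|\Gamma(a;x,y)|\le15,\qquad\sum_{x,y}S(x,y)\Gamma(a;x,y)^2\le15^2 .
\end{equation}
The first bound is \eqref{eq:q} with $\e_y-\e_x$ in place of $m$, since
$K\ge H$. The second follows from $u\ge1/2$ and
$\sum_{x,y}u(x)S(x,y)\Gamma(a;x,y)^2=2u(a)(v_a(a)-\pi(v_a))\le60$.

\paragraph{The perturbation.}
Define
\[
\xi(x,y)=\frac1{k_0}\sum_{i:(x_i,y_i)=(x,y)}\omega_i-S(x,y),\qquad
(Wf)(a)=\sum_{x,y}\Gamma(a;x,y)f(x)\xi(x,y).
\]
Then $Wf$ has mass zero and
$(Wf)(I-S)=\sum_{x,y}\xi(x,y)f(x)(\e_y-\e_x)$. Hence \eqref{eq:system} is
equivalent to $\hat q=q+W\hat q$. We claim that, for fixed $f$ with
$\|f\|_\infty\le1$, integers $j,s\ge1$, and $d=js$,
\begin{equation}\label{eq:moment}
\E\,|(W^jf)(a)|^{2s}\le\Big(30\big(\sqrt{d/k_0}+d/k_0\big)\Big)^{2d}.
\end{equation}

Expand $((W^jf)(a))^s=\sum F\prod_{i\le d}\xi(x_i,y_i)$, where the sum runs
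over $d$ pairs of states. The coefficient $F$ is
$\prod_{i\le d}\Gamma(a_i;x_i,y_i)$ times a product of values of $f$, and each
$a_i$ is either $a$ or $x_{i-1}$.

For a partition $\mathcal P$ of $\{1,\dots,d\}$ into $t$ classes, let
$F_{\mathcal P}$ be $F$ with the pairs in each class identified. Regard $S$ as
a measure on pairs. Then
\begin{equation}\label{eq:F}
\|F_{\mathcal P}\|_{L^2(S^{\otimes t})}\le15^d .
\end{equation}
Indeed, bound by $15$ every factor $\Gamma$ whose index is not the first in its
class. In each remaining factor, $a_i$ depends only on classes that begin
before $i$. Now sum over the classes in decreasing order of their first index,
using the second bound in \eqref{eq:Gamma} each time.

The variables $\xi(x,y)$ are independent, centered, compound Poisson variables.
For $i+l\ge2$, the joint cumulant of $i$ copies of $\xi(x,y)$ and $l$ copies of
its conjugate is
\[
S(x,y)\,k_0^{1-i-l}\,\E[\omega^i\bar\omega^l].
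\]
By \eqref{eq:omega}, it vanishes if $i=0$ or $l=0$. Apply the moment-cumulant
formula to the $d$ plain and $d$ conjugated factors in \eqref{eq:moment}. A
partition of these $2d$ factors contributes only if each class contains factors
of both kinds. Such a partition with $t$ classes is specified by two partitions
of $\{1,\dots,d\}$ into $t$ classes and a bijection between their classes. By
Cauchy--Schwarz and \eqref{eq:F}, its contribution is at most
$k_0^t(2/k_0)^{2d}15^{2d}$ in absolute value.

There are at most $\binom dtd^{d-t}$ partitions of $\{1,\dots,d\}$ into $t$
classes, and at most $d^t$ bijections. The total is therefore at most
\[
\Big(\frac{30}{k_0}\Big)^{2d}\sum_t
\Big(\binom dtd^{d-t}(dk_0)^{t/2}\Big)^2
\le\Big(\frac{30}{k_0}\Big)^{2d}\big(d+\sqrt{dk_0}\big)^{2d}.
\]
This proves \eqref{eq:moment}.

\paragraph{Inversion.}
Let $\ell=5L$ and $\beta=\eta/4$. Choose $c_1$ so large that
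$30e(\sqrt{2\ell/k_0}+2\ell/k_0)\le\beta$. For $1\le j\le\ell$, take
$s=\lceil\ell/j\rceil$, so that $\ell\le d\le2\ell$. By \eqref{eq:moment} and
Markov's inequality, $|(W^jf)(a)|\le\beta^j\|f\|_\infty$ except with
probability $e^{-10L}$.

Apply this to $f=q$ and to the $n$ coordinate vectors. W.h.p., for all
$j\le\ell$,
\[
\|W^jq\|_\infty\le\beta^j\|q\|_\infty,\qquad
\|W^j\|_{\infty\to\infty}\le n\beta^j .
\]
In particular $\|W^\ell\|_{\infty\to\infty}\le\beta$. So
$(I-W)^{-1}=(I-W^\ell)^{-1}\sum_{j<\ell}W^j$ exists and has norm at most $2n$.
Moreover,
\[
\|\hat q-q\|_\infty\le
\Big(\frac\beta{1-\beta}+\frac\beta{(1-\beta)^2}\Big)\|q\|_\infty
\le\eta\|q\|_\infty .
\]
By \eqref{eq:q} and $\nu\le2K\mu$, the vector $w_2$ is within $20\eta Z$ of an
exact solution in the norm $|\cdot|_\mu$. Also
$|w_2|_\mu\le2K(2\|q\|_\infty+\|m\|_\infty)\le42Z$. The lemma follows from
\eqref{eq:norms}. \qed

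\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Error of the solver}

Fix $r$ of mass zero. Lemma~\ref{lem:smooth} and \eqref{eq:norms} give
$\|m\|_*\le c\|r\|_*$, so $Z\le c\|r\|_*$ in Lemma~\ref{lem:coarse}. Hence
$|(w_1+w_2)(\X)|\le c\|r\|_*$. By \eqref{eq:key} and Lemma~\ref{lem:rates},
$\|\tilde\mu(I-P)\|_*\le12\eta$. Thus $\textsc{Solve}(r)$ has mass zero, and
w.h.p.
\begin{equation}\label{eq:contract}
\|r-\textsc{Solve}(r)(I-P)\|_*\le c(\rho+\eta)\|r\|_*\le\tfrac14\|r\|_* .
\end{equation}
The last inequality determines the choice of $\eta$.

Next consider $\hat r$ in \eqref{eq:refine}. Its mean is $(wp/\hat p)(I-P)$,
which by \eqref{eq:norms} is within $c\rho|w|_\mu$ of $w(I-P)$ in the norm
$\|\cdot\|_*$. Paired with $h_a$, each summand is at most
$2|w|_\mu\tau(x_t)|h_a(y_t)-h_a(x_t)|$ in absolute value. Bernstein's
inequality and \eqref{eq:basic} give, w.h.p.,
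\begin{equation}\label{eq:res}
\|\hat r-w(I-P)\|_*\le c\rho|w|_\mu .
\end{equation}

Let $w^{(j)}$ be the iterates of $\textsc{Refine}(r,w^{(0)})$, all of which
have the same mass. Put $E_j=\|r-w^{(j)}(I-P)\|_*$ and
$Q=\|r\|_*+|w^{(0)}(\X)|$. By \eqref{eq:norms}, $|w^{(j)}|_\mu\le Q+E_j$.
Combining \eqref{eq:contract} and \eqref{eq:res},
\[
E_{j+1}\le\tfrac14E_j+c\rho(Q+E_j)\le\tfrac12E_j+c\rho Q .
\]
Therefore
\begin{equation}\label{eq:EJ}
E_J\le E_0/N+c\rho Q .
\end{equation}

\subsection{Statistical error}

In step 2 we have $Q=1$ and $E_0\le1$. Since $\rho^2\ge1/N$, equations
\eqref{eq:EJ} and \eqref{eq:key} show that $\textsc{Refine}(0,\tilde\mu)$ is
$c\rho$-accurate. Hence $|\hat\tau/\tau-1|\le c\rho$.

Let $\Psi_a=N_1^{-1}\sum_i\psi_a(x_i,y_i)$, where sums over $i$ run over the
main batch. Since $N_1\ge M$, Bernstein's inequality and \eqref{eq:basic} give,
w.h.p.\ for all $a$,
\[
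\Big|\frac{w^\circ(a)}{\mu(a)}-1\Big|\le c\rho,\qquad|\Psi_a|\le c\rho,\qquad
\Big|\frac1{N_1}\sum_i\Big(\frac{\hat\tau(x_i)}{\tau(x_i)}-1\Big)
\psi_a(x_i,y_i)\Big|\le c\rho^2 .
\]
The last bound uses $\E[\psi_a(x,y)\mid x]=0$ and the independence of
$\hat\tau$ from the main batch. By \eqref{eq:main},
\[
r^\circ+w^\circ(I-P)
=\frac1{N_1}\sum_i\hat\tau(x_i)\big(\e_{y_i}-P(x_i,\cdot)\big).
\]
It follows that $-\ip{r^\circ+w^\circ(I-P)}{h_a}=\Psi_a+O(\rho^2)$. Together
with \eqref{eq:key}, this also gives $\|r^\circ\|_*\le c\rho$.

In step 4 we have $Q=E_0=\|r^\circ\|_*$. So $w'=\textsc{Refine}(r^\circ,0)$ has
mass zero and $\|r^\circ-w'(I-P)\|_*\le c\rho^2$. Applying \eqref{eq:key} to
$w=w^\circ+w'$ yields
\[
\frac{w(a)}{\mu(a)}-w(\X)=\Psi_a+O(\rho^2),\qquad w(\X)=1+O(\rho).
\]
Dividing by $w(\X)$ proves \eqref{eq:expansion}, because
$\rho^2\le c\kappa L^2/N_0$. Bernstein's inequality also gives
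$|\Psi_a|\le c(\sqrt{VL/N}+\kappa L/N)$ w.h.p., which proves \eqref{eq:rate}.

\subsection{Memory, precision and time}

At any time the algorithm holds a constant number of vectors of length $n$, and
$O(nL)$ walkers, buffer entries and weighted segments. We check that $O(L)$
bits per number suffice.

On the events above, all stored numbers are polynomially bounded in $N$. By
\eqref{eq:basic}, all the norms we use are within polynomial factors of each
other. Round to a grid of spacing $\Delta=2^{-b L}$, where $b$ is a large
integer constant. Rounding the rates $\nu_j$ is absorbed by the slack in
Lemma~\ref{lem:rates}. The polynomially many discrete random draws can be made
with $O(L)$ bits each, at a total variation cost below $\delta/2$.

In \eqref{eq:main}, in \eqref{eq:refine} and in smoothing, round each
transferred amount before adding it at one state and subtracting it at the
other. Residuals then keep mass zero exactly; the term $r/M$ is stored with its
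denominator. For given data, the linear part of a smoothing step is a
stochastic matrix, so it does not increase $\ell_1$ distances. The accumulated
rounding error is therefore $\mathrm{poly}(N)\Delta$.

By \eqref{eq:q} and $\|(I-W)^{-1}\|_{\infty\to\infty}\le2n$, the system
\eqref{eq:system} has norm and condition number $\mathrm{poly}(N)$. Rounding
its weights changes the solution by $\mathrm{poly}(N)\Delta$. Gradient descent
on its squared residual reaches that accuracy in $\mathrm{poly}(N)$ steps,
using $O(n)$ further numbers of $O(L)$ bits.

For large $b$, these errors add at most $N^{-2}$ to each step of the recursion
for $E_j$ and to the final estimates. This is negligible compared with
$\rho^2\ge1/N$. The memory is thus $O(nL^2)$ bits, and the running time is
polynomial in $N$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $t=9\eps\le1/4$. For an alternative $P'$, put $U=\mu'/\mu$, and let
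$\mathrm{KL}$ be the Kullback--Leibler divergence of $p(x)P(x,y)$ from
$p(x)P'(x,y)$. If $|U(a)-1|\ge3\eps$ for some $a$, no vector is $\eps$-accurate
for both chains. An accurate estimator then yields a test whose two error
probabilities sum to at most $2\delta$. By the Bretagnolle--Huber inequality
\citep[Chapter~2]{tsybakov}, that sum is at least $\frac12e^{-N\,\mathrm{KL}}$.
Hence $N\ge\log(1/(4\delta))/\mathrm{KL}$.

\paragraph{Case $V<18\eps\kappa$.}
Choose $x$ with $\tau(x)=C$ and $a$ with $\max h_a=H$. Since $h_a$ takes both
values $0$ and $H$, some $y$ has $|h_a(y)-Ph_a(x)|\ge H/2$. Let
$s=t/(\mu(x)H)$, which is at most $2t\le1/2$ by \eqref{eq:basic}. Replace row
$x$ of $P$ by $(1-s)P(x,\cdot)+s\e_y$. The new chain is irreducible, and
\eqref{eq:perturb} gives
\[
|U(b)-1|=t\,U(x)\,|h_b(y)-Ph_b(x)|/H\qquad\text{for all }b.
\]
Taking $b=x$ shows that $U(x)\ge1/(1+t)$. Taking $b=a$ then shows that
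$|U(a)-1|\ge2t/5\ge3\eps$. Moreover,
$\mathrm{KL}\le-p(x)\log(1-s)\le2sp(x)=18\eps/\kappa$. The claim follows, since
$V/\eps^2+\kappa/\eps\le19\kappa/\eps$ in this case.

\paragraph{Case $V\ge18\eps\kappa$.}
Choose $a$ with $\E\psi_a^2=V$, and set $P'(x,y)=P(x,y)(1+t\psi_a(x,y)/V)$.
This is an irreducible kernel, because $\E[\psi_a\mid x]=0$ and
$|t\psi_a/V|\le1/2$. By \eqref{eq:perturb},
\[
U(b)-1=\frac tV\,\E\big[U(x)\psi_a(x,y)\psi_b(x,y)\big].
\]
Cauchy--Schwarz gives $\|U-1\|_\infty\le t\|U\|_\infty$, so
$\|U-1\|_\infty\le t/(1-t)\le1/3$. Taking $b=a$ gives
$U(a)-1\ge2t/3\ge3\eps$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, we have
$\mathrm{KL}\le t^2/V=81\eps^2/V$. The claim follows, since
$V/\eps^2+\kappa/\eps\le2V/\eps^2$ in this case. \qed

\section{Proof of Proposition~\ref{prop:plugin}}\label{app:plugin}

\paragraph{The instance.}
Take hubs $0,\dots,\ell$. For each $1\le j\le\ell$, add $2\ell$ parallel edges
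$j\to j-1$. For each such $j$ and each $i\le3\ell$, add two states
$a_{ji},b_{ji}$ and the five edges
\[
j-1\to a_{ji},\quad a_{ji}\to j,\quad a_{ji}\to b_{ji},\quad
b_{ji}\to a_{ji},\quad b_{ji}\to j-1 .
\]
There are $n=6\ell^2+\ell+1$ states and $17\ell^2$ edges. Let $P$ be the simple
random walk on this directed multigraph, and let each sample be a uniformly
random edge.

Give flow $1$ to each edge out of a hub, $2/3$ to each edge out of an $a$-state,
and $1/3$ to each edge out of a $b$-state. This flow is balanced at every state
and has total $11\ell^2$. Hence $C=17/11$.

In any irreducible chain, the commute time between $x\ne y$ is the reciprocal
of $\mu(x)$ times the probability of reaching $y$ from $x$ before returning to
$x$ \citep[Chapter~2]{aldousfill}. It is therefore at most $1/(\mu(x)P(x,y))$.
Here that bound is $11\ell/2$ for adjacent hubs, and at most $33\ell^2$ between
any other state and its nearest downstream hub. Thus $H\le72\ell^2$ and
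$\kappa\le20n$.

\paragraph{The bias.}
Put $t=N/(17\ell^2)$. The range of $N$ makes $t/\log n$ and $\ell/t$ as large
as we wish. With probability at least $0.99$, every edge is observed and every
source count $N_x$ is within $10\%$ of its mean. Condition on source counts in
that range. The rows of $\hat P$ are then independent and unbiased.

Let $\alpha=\hat P(a_{ji},j)$ and $\beta=\hat P(b_{ji},j-1)$. Under $\hat P$,
the probability of reaching $j$ before $j-1$ from $a_{ji}$ is
\[
\hat s_{ji}=s(\alpha,\beta)=\frac\alpha{\alpha+\beta-\alpha\beta},
\qquad s(0,0):=0 .
\]
The function $s$ is bounded, and it is smooth near $(1/2,1/2)$. At that point
$s=2/3$, $\partial_\alpha^2s=-32/27$ and $\partial_\beta^2s=16/27$. Both
relevant counts lie in $[1.8t,2.2t]$. Taylor expansion therefore gives, for a
universal $c'>0$,
\[
\E\hat s_{ji}=\frac23-\frac4{27N_{a_{ji}}}+\frac2{27N_{b_{ji}}}+O(t^{-3/2})
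\le\frac23\Big(1-\frac{c'}t\Big).
\]

Put $\hat F_j=\sum_i\hat P(j-1,a_{ji})\hat s_{ji}$ and $\hat R_j=\hat P(j,j-1)$,
and let $F_j,R_j$ be their population values. Let $\bar\mu$ be stationary for
$\hat P$. Balance of flow between hubs $j-1$ and $j$ gives
$\bar\mu(j-1)\hat F_j=\bar\mu(j)\hat R_j$. Hence
\[
\frac{\bar\mu(\ell)/\mu(\ell)}{\bar\mu(0)/\mu(0)}
=\frac{\prod_j\hat F_j/F_j}{\prod_j\hat R_j/R_j}.
\]
The $\hat F_j$ depend on disjoint sets of rows, so the numerator has mean at
most $e^{-c'\ell/t}$. The $\hat R_j$ are also independent of one another, so
the denominator has mean $1$ and variance
$(1+O(1/(\ell t)))^\ell-1=O(1/t)$. By the inequalities of Markov and Chebyshev,
with probability at least $0.95$ the numerator is at most $1/6$ and the
denominator is at least $1/2$. The displayed ratio is then at most $1/3$, so the
relative error is at least $1/2$ at hub $0$ or at hub $\ell$. \qed

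\end{document}
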